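# A Short Proof of the Oracle Inequalities for Adaptive Denoising under Shift-Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ostrovskii, Harchaoui, Juditsky and Nemirovski [OHJN21] proved sharp oracle inequalities for least-squares filters regularized by the Fourier-domain $\ell_1$-norm, for signals close to an unknown shift-invariant subspace. We give a short, self-contained proof of these inequalities. Strong convexity leaves a single stochastic term. We majorize it by non-negative quadratic forms of the noise, and one elementary Chernoff bound controls all of them. The constrained and the penalized estimators are treated together. The resulting bounds are somewhat stronger than the original ones: they hold for the squared loss, with explicit constants, and for all competing filters on one event.

## 1 Introduction

This note concerns the recovery of a discrete-time signal from noisy samples. Let $D_n:=\{-n,\dots,n\}$, and fix $m,n\in\mathbb Z_+$. A complex sequence $x$ is to be estimated on $D_n$ from

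$$y_\tau=x_\tau+\sigma\zeta_\tau,\qquad \tau\in D_{m+n}.\tag{1}$$

Here $\sigma>0$, and the real and imaginary parts of all the $\zeta_\tau$ are independent $\mathcal N(0,1)$ variables. The estimators of interest are convolutions $\widehat\varphi*y$, where the filter $\widehat\varphi$ is supported on $D_m$ and is fitted to the same observations.

Fitting a filter under an $\ell_1$-constraint on its Fourier transform goes back to [Nem91, JN09, HJNO15], where the residual is measured in the Fourier-domain $\ell_\infty$-norm. The least-squares version was introduced in [OHJN16] and developed in [OHJN21]. The main result there, [OHJN21, Theorem 2.1], says that if $x$ is close to a low-dimensional shift-invariant subspace, then the fitted filter is nearly as good as any feasible one. The analysis was carried over to approximate solutions in [OH18]. More recently, [Ost24] obtained near-minimax risk bounds under exact shift-invariance, for an estimator with an additional $\ell_\infty$-constraint.

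The only proof of the oracle inequality known to us is that of [OHJN16, OHJN21]. It bounds two cross terms separately, one for the fitted filter and one for its competitor. The hardest part is quadratic in the noise and involves the projector associated with the unknown subspace. It is written through *indefinite* Hermitian forms, which calls for an extension of the Laurent–Massart inequality [LM00]. The traces of these forms are then estimated through a circulant embedding, a nuclear-norm bound, and a lemma on zero-padded discrete Fourier transforms. This raises a question:

*Can one prove the oracle inequality, without losing even a logarithm, by simply taking absolute values in the Fourier domain?*

**Contributions.** We show that one can. The proof rests on two observations.

- For a modulated moving average $a$, Parseval's identity bounds $|\langle w,a*v\rangle|$ by a weighted mean of the periodograms of $w$ and $v$. This is a *non-negative* form of norm at most one, and its expectation is read off from a one-line integral. Indefinite forms, convolution matrices and the zero-padding lemma are no longer needed.
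- Strong convexity gives a basic inequality with an extra negative square, in which the noise is paired only with the *difference* of the two filters. This removes the separate analysis of the competitor. The penalized case then follows by completing a square.

The second device is standard for sharp oracle inequalities; see [KLT11], [BLT17, Proposition 3.2] and, for data-dependent dictionaries, [Bel18]. Fourier-domain estimates of noise terms are customary in this subject [JN09, HJNO15, Ost24]. From [OHJN16, OHJN21] we keep the splitting of the noise along the subspace, the Cauchy–Schwarz bound for the approximation error, and the reduction to single frequencies. The logarithmic $L_1$-norm of the Dirichlet kernel also underlies [OHJN21, Lemma A.1]. No result of these papers is used without proof.

**Organization of further sections.** Section 2 states the oracle inequalities and compares them with the original ones. Their entire proof is Appendix A. Appendix B converts the constants to the form used in [OHJN21]. Appendix C explains why two boundary cases of the printed statements in [OHJN21] need a correction.

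### 1.1 Notation

**Signals and filters.** $\mathbb C(\mathbb Z)$ is the space of two-sided complex sequences, and $\mathbb C_n(\mathbb Z)$ consists of those vanishing outside $D_n$. We put $\langle v,w\rangle_n:=\sum_{t\in D_n}\overline{v_t}w_t$ and $\|v\|_{n,2}^2:=\langle v,v\rangle_n$. Without the index $n$, sums run over $\mathbb Z$. The shift is $[\Delta v]_t=v_{t-1}$, and $\varphi*v=\sum_\tau\varphi_\tau\Delta^\tau v$. Throughout,

$$M:=2m+1,\qquad \kappa_{m,n}^2:=(2n+1)/M .$$

We extend $\zeta$ by zero outside $D_{m+n}$ and put $y=x+\sigma\zeta$ on $\mathbb Z$. For $\varphi\in\mathbb C_m(\mathbb Z)$, the values of $\varphi*y$ on $D_n$ involve only the observations (1).

**Fourier transform.** For finitely supported $v$, let $\widetilde v(\omega):=\sum_t v_te^{-i\omega t}$. With $\mu$ the uniform probability measure on $[-\pi,\pi]$, we have $\langle v,w\rangle=\int\overline{\widetilde v}\,\widetilde w\,d\mu$ and $\widetilde{v*w}=\widetilde v\,\widetilde w$. Put $\omega_k:=2\pi k/M$. The unitary discrete Fourier transform of $\varphi\in\mathbb C_m(\mathbb Z)$ is $F_m[\varphi]=M^{-1/2}(\widetilde\varphi(\omega_k))_{k\in D_m}$. Filters are measured by the norm

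$$\varrho(\varphi):=\sqrt M\,\|F_m[\varphi]\|_1=\sum_{k\in D_m}|\widetilde\varphi(\omega_k)| .$$

Since $F_m$ is unitary,

$$\sqrt M\,\|\varphi\|_2\le\varrho(\varphi)\le M\|\varphi\|_2.\tag{2}$$

## 2 Main results

**Construction of estimators.** For $\bar\varrho>0$ and $\lambda>0$, the two filters of [OHJN21] are

$$\widehat\varphi_{\rm con}\in\operatorname*{Argmin}_{\varphi\in\mathbb C_m(\mathbb Z)}\big\{\|y-\varphi*y\|_{n,2}^2:\ \varrho(\varphi)\le\bar\varrho\big\},\tag{Con}$$

$$\widehat\varphi_{\rm pen}\in\operatorname*{Argmin}_{\varphi\in\mathbb C_m(\mathbb Z)}\big\{\|y-\varphi*y\|_{n,2}^2+\sigma^2\lambda^2\varrho(\varphi)^2\big\}.\tag{Pen}$$

The loss of a filter is denoted by $\mathcal L(\varphi):=\|x-\varphi*y\|_{n,2}$.

### 2.1 Oracle inequalities for $\ell_2$-loss

We work under the hypothesis of [OHJN21].

**Assumption 2.1 (Approximate shift-invariance).** *One has $x=x^{\mathcal S}+\varepsilon$, where $x^{\mathcal S}$ lies in a linear subspace $\mathcal S\subset\mathbb C(\mathbb Z)$ of finite dimension $s$ with $\Delta\mathcal S\subseteq\mathcal S$, and*

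$$\|\Delta^\tau\varepsilon\|_{n,2}\le\varkappa\sigma,\qquad\tau\in D_m.$$

For $0<\alpha\le1$, set

$$u:=\log(3/\alpha),\qquad Z:=4(\kappa_{m,n}^2+2)\log(eM)+4u+3\varkappa\sqrt u.\tag{3}$$

**Theorem 2.1.** *Under Assumption 2.1, with probability at least $1-\alpha$, every $\varphi\in\mathbb C_m(\mathbb Z)$ with $\varrho(\varphi)\le\bar\varrho$ satisfies*

$$\mathcal L(\widehat\varphi_{\rm con})^2\le\mathcal L(\varphi)^2+4\sigma^2\,(s+u+\bar\varrho Z).\tag{4}$$

The penalized filter obeys a similar bound.

**Theorem 2.2.** *Under Assumption 2.1, with probability at least $1-\alpha$, every $\varphi\in\mathbb C_m(\mathbb Z)$ satisfies*

$$\mathcal L(\widehat\varphi_{\rm pen})^2\le\mathcal L(\varphi)^2+4\sigma^2(s+u)+\sigma^2\big(\lambda\varrho(\varphi)+Z/\lambda\big)^2.\tag{5}$$

**Discussion of the results.** Both theorems hold on one event, which does not depend on $\varphi$, $\bar\varrho$ or $\lambda$. All three may therefore be chosen from the data. Compared with [OHJN21], the factor $\log(m+n)$ has become $\log(eM)$, and $\kappa_{m,n}^2$ no longer multiplies $\log(1/\alpha)$.

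### 2.2 Corollary: the inequalities in their original form

For $m+n\ge1$, the remainders in [OHJN21, Theorems 2.1–2.2] are expressed through

$$\begin{aligned}
Q_0&=\bar\varrho(\kappa_{m,n}^2+1)\log[(m+n)/\alpha]+\bar\varrho\varkappa\sqrt{\log[1/\alpha]}+s,\\
Q_1&=(\kappa_{m,n}^2+1)\log[(m+n)/\alpha]+\varkappa\sqrt{\log[1/\alpha]}+1,\\
Q_2(r)&=r\log[1/\alpha]+\varkappa\sqrt{\log[1/\alpha]}+s.
\end{aligned}$$

**Corollary 2.1.** *Let Assumption 2.1 hold, $m+n\ge1$, $\bar\varrho\ge1$ and $0<\alpha\le1/2$. With probability at least $1-\alpha$,*

$$\mathcal L(\widehat\varphi_{\rm con})\le\mathcal L(\varphi)+C\sigma Q_0^{1/2}\tag{6}$$

*for every $\varphi$ feasible for* (Con)*, and*

$$\mathcal L(\widehat\varphi_{\rm pen})\le\mathcal L(\varphi)+\sigma\big(\lambda r+C_1\lambda^{-1}Q_1+C_2Q_2(r)^{1/2}\big)\tag{7}$$

*for every $\varphi\in\mathbb C_m(\mathbb Z)$ and $r\ge\max\{1,\varrho(\varphi)\}$. One can take $C=14$, $C_1=44$, $C_2=4$. For $1/2<\alpha\le1$, the same holds with $\alpha/2$ in place of $\alpha$ inside the logarithms.*

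**Remark 2.1.** In [OHJN21], (6) and (7) are printed without the adjustment for $\alpha>1/2$, and (7) is printed with $r=\varrho(\varphi)$ even when this is below one. Read literally, (6) fails as $\alpha\to1$ and (7) fails as $r\to0$; see Appendix C. The discrepancy arises only in the last simplification of that paper's proofs. They end with explicit bounds, namely its equation (77) and the last display of its Section A.3, written in terms of

$$c_\alpha=\sqrt{2\log(16/\alpha)},\qquad V_\alpha=2(1+4\kappa_{m,n})^2\log[110(m+n+1)/\alpha].$$

Since $u\le c_\alpha^2$ and $Z\le6V_\alpha+3c_\alpha\varkappa$, Theorems 2.1–2.2 imply those bounds for *all* parameter values, up to absolute constants in the remainders.

### 2.3 Filtering and prediction

The proof does not use the symmetry of the windows. Let the residual and the loss be measured on an integer interval $T$, and let the filters be supported on any integer interval $W$ with $M$ points. Define $\varrho$ by summing over $k$ modulo $M$, and assume $\|\Delta^\tau\varepsilon\|_{\ell_2(T)}\le\varkappa\sigma$ for $\tau\in W$.

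In Appendix A, replace $D_n$, $D_m$ and $D_{m+n}$ by $T$, $W$ and $T\cup(T-W)$. The last set has at most $2|T|+M$ points, and translating a filter does not change the modulus of its Fourier transform. Hence (4) and (5) hold with $2|T|/M$ in place of $\kappa_{m,n}^2$. This covers one-sided and predictive filters with any horizon.

## A Proof of oracle inequalities

Dividing $x$ and $y$ by $\sigma$, we may assume that $\sigma=1$.

**Additional notation.** Let $E:=\mathbb C_{m+n}(\mathbb Z)$, so that $\zeta\in E$. Let $\mathcal S_n\subseteq\mathbb C_n(\mathbb Z)$ consist of the elements of $\mathcal S$ set to zero outside $D_n$. Let $\Pi$ be the orthogonal projector of $E$ onto $\mathcal S_n$, and $P$ the orthogonal projector of $E$ onto the orthogonal complement of $\mathcal S_n$ in $\mathbb C_n(\mathbb Z)$. Then $\zeta=\Pi\zeta+P\zeta$ on $D_n$, and $\langle P\zeta,v\rangle_n=0$ for all $v\in\mathcal S$.

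### A.1 Technical tools

We need one deviation bound, a crude form of [LM00, Lemma 1].

**Lemma A.1.** *Let $q$ be a Hermitian quadratic form on $E$ with $0\le q(v)\le b\|v\|_2^2$ for all $v$. Then, for $t\ge0$,*

$$\mathbb P\{q(\zeta)>2\,\mathbb Eq(\zeta)+4bt\}\le e^{-t}.$$

*Proof.* The case $b=0$ is trivial, so rescale to $b=1$. In an orthonormal eigenbasis, $q(\zeta)=\sum_jb_j|\xi_j|^2$, where $b_j\in[0,1]$ and the $|\xi_j|^2$ are independent $\chi^2_2$ variables. Therefore

$$\mathbb Ee^{q(\zeta)/4}=\prod_j(1-b_j/2)^{-1}\le\prod_j(1+b_j)\le e^{\sum_jb_j}=e^{\mathbb Eq(\zeta)/2}.$$

Markov's inequality gives the claim. $\square$

### A.2 Proof of Theorem 2.1

**Step 1°: the basic inequality.** Let $\widehat\varphi$ minimize $f(\varphi):=\|y-\varphi*y\|_{n,2}^2+J(\varphi)$ over a convex subset of $\mathbb C_m(\mathbb Z)$, with $J$ convex. Take any $\varphi$ in this subset and put $h:=\widehat\varphi-\varphi$. For $0<t<1$,

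$$f(\widehat\varphi)\le f\big((1-t)\widehat\varphi+t\varphi\big)\le(1-t)f(\widehat\varphi)+tf(\varphi)-t(1-t)\|h*y\|_{n,2}^2.$$

Subtract $f(\widehat\varphi)$, divide by $t$ and let $t\to0$. This gives $f(\widehat\varphi)\le f(\varphi)-\|h*y\|_{n,2}^2$. Writing $y-\psi*y=(x-\psi*y)+\zeta$ for $\psi=\widehat\varphi,\varphi$ and expanding the squares, we obtain

$$\mathcal L(\widehat\varphi)^2-\mathcal L(\varphi)^2\le2\operatorname{Re}\langle\zeta,h*y\rangle_n-\|h*y\|_{n,2}^2+J(\varphi)-J(\widehat\varphi).\tag{8}$$

**Step 2°: majorizing the cross term.** The shift is injective and $\mathcal S$ is finite-dimensional, so $\Delta\mathcal S=\mathcal S$. Hence $h*x^{\mathcal S}\in\mathcal S$, and

$$\langle\zeta,h*y\rangle_n=\langle\Pi\zeta,h*y\rangle_n+\langle P\zeta,h*\varepsilon\rangle_n+\langle P\zeta,h*\zeta\rangle_n.$$

The first term has modulus at most $\|\Pi\zeta\|_2\|h*y\|_{n,2}$. For the second, the Cauchy–Schwarz inequality and (2) give

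$$|\langle P\zeta,h*\varepsilon\rangle_n|\le\varrho(h)\sqrt{g(\zeta)},\qquad g(v):=\frac1M\sum_{\tau\in D_m}|\langle Pv,\Delta^\tau\varepsilon\rangle_n|^2.$$

For the third, Fourier inversion gives $h=\sum_{k\in D_m}\widetilde h(\omega_k)\,a_k$, where $a_k\in\mathbb C_m(\mathbb Z)$ has entries $M^{-1}e^{i\omega_k\tau}$, $\tau\in D_m$. Since $P\zeta$ vanishes outside $D_n$, Parseval's identity applies and yields

$$|\langle P\zeta,a_k*\zeta\rangle_n|=\Big|\int\overline{\widetilde{P\zeta}}\;\widetilde a_k\,\widetilde\zeta\,d\mu\Big|\le q_k(\zeta),\qquad q_k(v):=\int|\widetilde a_k|\,\frac{|\widetilde{Pv}|^2+|\widetilde v|^2}{2}\,d\mu.$$

As $\sum_k|\widetilde h(\omega_k)|=\varrho(h)$, we conclude that

$$|\langle\zeta,h*y\rangle_n|\le\|\Pi\zeta\|_2\|h*y\|_{n,2}+\varrho(h)\Big(\sqrt{g(\zeta)}+\max_{k\in D_m}q_k(\zeta)\Big).\tag{9}$$

**Step 3°: the size of the forms.** For $|\omega|\le\pi$,

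$$|\widetilde a_k(\omega_k+\omega)|=\Big|\frac{\sin(M\omega/2)}{M\sin(\omega/2)}\Big|\le\min\Big\{1,\frac{\pi}{M|\omega|}\Big\},\qquad\text{so}\qquad\int|\widetilde a_k|\,d\mu\le\frac{\log(eM)}M.$$

The projectors are contractions. Using Assumption 2.1 for $g$, and $|\widetilde a_k|\le1$ with Parseval's identity for $q_k$, we get

$$\|\Pi v\|_2^2\le\|v\|_2^2,\qquad g(v)\le\varkappa^2\|v\|_2^2,\qquad q_k(v)\le\|v\|_2^2.$$

For fixed $w\in E$, both $\mathbb E|\langle w,\zeta\rangle|^2$ and $\mathbb E|\langle w,P\zeta\rangle|^2$ are at most $2\|w\|_2^2$. Apply this to the restriction of $\Delta^\tau\varepsilon$ to $D_n$, and to $(e^{i\omega t})_{t\in D_{m+n}}$, whose squared norm is $|D_{m+n}|\le(\kappa_{m,n}^2+1)M$. Together with $\operatorname{rank}\Pi\le s$, this gives

$$\mathbb E\|\Pi\zeta\|_2^2\le2s,\qquad\mathbb Eg(\zeta)\le2\varkappa^2,\qquad\mathbb Eq_k(\zeta)\le2(\kappa_{m,n}^2+1)\log(eM).$$

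Now use Lemma A.1 with $t=u$ for the first two forms, and with $t=u+\log M$ for each of the $M$ forms $q_k$. With probability at least $1-3e^{-u}=1-\alpha$,

$$\|\Pi\zeta\|_2^2\le4(s+u),\qquad g(\zeta)\le4\varkappa^2(1+u),\qquad\max_kq_k(\zeta)\le4(\kappa_{m,n}^2+2)\log(eM)+4u.\tag{10}$$

**Step 4°: conclusion.** Since $u>1$, on the event (10) we have $\sqrt{g(\zeta)}+\max_kq_k(\zeta)\le Z$. Insert (9) into (8), and use $2\|\Pi\zeta\|_2\|h*y\|_{n,2}-\|h*y\|_{n,2}^2\le\|\Pi\zeta\|_2^2$. The result is

$$\mathcal L(\widehat\varphi)^2-\mathcal L(\varphi)^2\le4(s+u)+2Z\big(\varrho(\varphi)+\varrho(\widehat\varphi)\big)+J(\varphi)-J(\widehat\varphi).\tag{11}$$

For (Con), $J=0$ and both norms are at most $\bar\varrho$, which proves (4). $\square$

### A.3 Proof of Theorem 2.2

Take $J=\lambda^2\varrho(\cdot)^2$ in (11). Since $2Z\varrho(\widehat\varphi)-\lambda^2\varrho(\widehat\varphi)^2\le Z^2/\lambda^2$, the right-hand side is at most $4(s+u)+(\lambda\varrho(\varphi)+Z/\lambda)^2$. $\square$

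## B Proof of Corollary 2.1

Let $\alpha\le1/2$ and $\ell:=\log[(m+n)/\alpha]$. Then $u\le3\log(1/\alpha)\le3\ell$. Also $eM\le3e(m+n)\le[2(m+n)]^4$, so $\log(eM)\le4\ell$. Consequently,

$$Z\le44\big[(\kappa_{m,n}^2+1)\ell+\varkappa\sqrt{\log(1/\alpha)}\big]\le44\,Q_1.$$

For $\bar\varrho\ge1$ and $r\ge1$, it follows that $s+u+\bar\varrho Z\le47Q_0$ and $s+u\le3Q_2(r)$. Taking square roots in (4) and (5), and using subadditivity of the square root, gives (6) and (7). For $\alpha>1/2$, apply the result at level $\alpha/2$. $\square$

## C Why are the boundary cases corrected?

The two examples below justify Remark 2.1. They play no part in the proofs above. In both, $\sigma=1$, and $\delta_j$ denotes the unit pulse at $j$.

**Inequality (6) as $\alpha\to1$.** Let $n$ be large, $m=2n+1$, $\bar\varrho=2$ and $x=n^2\delta_{n+1}$. Assumption 2.1 holds with $x^{\mathcal S}=0$, $\varkappa=n^2$ and any fixed $s$. The filter $\varphi=0$ has zero loss. By the usual $\chi^2$ tail bounds, the event

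$$A:=\{\|\zeta\|_{n,2}^2\ge n,\ \ \|\zeta\|_2^2\le25n\}$$

has probability at least $1-e^{-cn}$ for some $c>0$.

Define $\psi_\tau=n^{-2}\zeta_{\tau+n+1}$ for $-m\le\tau\le-1$, and $\psi_\tau=0$ otherwise. Then $\psi*x=\zeta=y$ on $D_n$. On $A$, we have $\varrho(\psi)=O(n^{-1/2})$ by (2), so $\psi$ is feasible, and

$$\|y-\psi*y\|_{n,2}=\|\psi*\zeta\|_{n,2}\le\|\psi\|_1\|\zeta\|_2=O(n^{-1/2}).$$

The residual of $\widehat\varphi_{\rm con}$ is no larger, so $\mathcal L(\widehat\varphi_{\rm con})\ge\sqrt n-1$ on $A$. For $\alpha=1-n^{-4}$, however, the unadjusted $Q_0$ is $O(\log n)$. Thus, for any fixed $C$ and large $n$, (6) holds with probability at most $e^{-cn}<1-\alpha$.

**Inequality (7) as $r\to0$.** Let $m=1$, $n=0$ and $x_t=\beta^t$, so that $s=1$ and $\varkappa=0$. Fix $\alpha$, take $\lambda=Q_1$ and $\varphi=\beta^{-1}\delta_{-1}$, and let $\beta\to\infty$. Then $\mathcal L(\varphi)=|\zeta_1|/\beta\to0$ and $\varrho(\varphi)=3/\beta\to0$. With $r=\varrho(\varphi)$, the right-hand side of (7) tends to $C_1+C_2$.

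The filter $y_1^{-1}\delta_{-1}$ has zero residual, and its penalty tends to zero. Hence $[\widehat\varphi_{\rm pen}*y]_0\to y_0$ and $\mathcal L(\widehat\varphi_{\rm pen})\to|\zeta_0|$. Inequality (7) would thus force $\mathbb P\{|\zeta_0|>C_1+C_2\}\le\alpha$, which is false for small $\alpha$.
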